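# The Cost of Multi-Fidelity Best-Arm Identification under Convex Knowledge of the Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner who knows more about the errors of its simulators can identify the best arm at a lower cost. Poiani, Metelli and Restelli showed this for one statistic, the maximum bias variation. We ask how far the saving can go when the learner is given an arbitrary compact convex set containing the biases. Let $W(\mu)$ be the cost of the cheapest certificate of the best arm, for true means $\mu$ and the least favorable admissible biases. With Gaussian rewards, every $\delta$-correct algorithm pays $\Omega(W(\mu)\log(1/\delta))$ for some admissible biases. We give an algorithm that knows neither the gaps nor the biases and attains this bound with the gaps shrunk by any fixed factor $1-\eta$. Its other losses are a rounding cost and additive $\log K$ and iterated-logarithm terms next to $\log(1/\delta)$, where $K$ is the number of arms. It is not claimed to be computationally efficient. We then construct a convex set for which, without shrinking the gaps, every algorithm loses a factor polynomial in $K$. Finally, for knowledge that ignores arm labels, we give a closed form for $W$, up to constants in front of the biases and a factor $O(\log K)$. If such knowledge treats each fidelity separately and is sign-symmetric, the maximum bias variation is already the right statistic. One-sided knowledge can reduce $W$ by a further factor of order $K$.

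## 1 Introduction

In multi-fidelity best-arm identification (BAI), each of $K$ arms can be sampled through $M$ simulators. The most expensive one is unbiased, while the others trade accuracy for a lower cost $\lambda_m$. The learner must return the best arm with probability $1-\delta$ and spend as little as possible.

What can be saved depends on what is known about the errors. Poiani, Metelli and Restelli [1] first assume a bound $\xi_m$ on the bias of fidelity $m$. They then note that an error shared by all arms is harmless, and introduce the *maximum bias variation* $\gamma_m$, the largest difference between the biases of two arms. Under a condition linking costs and biases, their algorithm IISE-$\gamma$ has cost

$$\widetilde O\left(\sum_{i=2}^K\ \min_{m:\,\Delta_i>2\gamma_m}\frac{\lambda_m\sigma^2}{(\Delta_i-2\gamma_m)^2}\right),\tag{1}$$

where $\Delta_i$ is the gap of arm $i$ and $\sigma$ is the noise scale. Later work [3, 4] sharpened the analysis of the $\xi_m$ model, and [4] settled it as $\delta\to0$.

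A practitioner may know many other things: a mean squared error, the sign of the errors, that similar arms have similar errors, or how the errors of two simulators are related. Each such statement confines the biases to a convex set. Can any of them improve on (1)? And can a learner collect the improvement, given that the right experiment depends on gaps and biases it does not know? The second question is the exploration problem raised in the conclusion of [1]. It is more severe here, because a sample from one arm can inform the learner about the biases of all the others.

**Contributions.** We allow the learner's knowledge to be any compact convex set of bias matrices (Section 2). A standard argument gives a Gaussian lower bound $W(\mu)$ that depends on the gaps and is worst-case over the biases (Section 3). Our main results are the following.

- For every such set, one algorithm nearly attains $W((1-\eta)\mu)$ for all $\mu$ simultaneously, at finite confidence and with no condition linking costs and biases (Section 4.2).
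- The guarantee fails by a factor polynomial in $K$ if one removes the worst case over biases, the convexity, or the slack $\eta$ (Section 4.3).
- For permutation-invariant sets, $W$ obeys a formula like (1), up to constants in front of the biases and a factor $O(\log K)$. The formula contains two new mechanisms: tolerating a few overrated arms, and combining fidelities linearly. Up to these factors, there are no others (Section 5).

Section 6 discusses earlier work and the origin of our tools. All proofs are in the appendices.

## 2 Setting

There are $K\ge2$ arms and $M$ fidelities, with known costs $0<\lambda_1\le\dots\le\lambda_M$. Pulling arm $k$ at fidelity $m$ costs $\lambda_m$ and returns an independent $\sigma^2$-subgaussian reward with mean

$$\theta_{k,m}=\mu_k+b_{k,m}.$$

The scale $\sigma$ is known. The vector $\mu\in\mathbb R^K$ is arbitrary, with a unique best arm $\star$ and gaps $\Delta_i=\mu_\star-\mu_i$. In all lower bounds the rewards are Gaussian with variance $\sigma^2$.

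The learner is given a *knowledge set* $\mathcal B\subset\mathbb R^{K\times M}$ that contains $b$. Unless stated otherwise, $\mathcal B$ is nonempty, compact and convex. Its matrices have a zero last column. The constraints $|b_{k,m}|\le\xi_m$, with or without $|b_{k,m}-b_{l,m}|\le\gamma_m$, give the models of [1].

An algorithm is *$\delta$-correct* if it returns $\star$ with probability at least $1-\delta$ on every instance $(\mu,b)$ with $b\in\mathcal B$. We write $c(\tau)$ for its total cost when it stops.

An *allocation* is a matrix $N\in[0,\infty)^{K\times M}$, and its cost is $\sum_{k,m}\lambda_mN_{k,m}$. We set

$$\|x\|_N^2=\sum_{k,m}N_{k,m}x_{k,m}^2,\qquad \|x\|_{1/N}^2=\sum_{k,m}x_{k,m}^2/N_{k,m},$$

with $0/0=0$. Unit vectors are written $e_i$, the all-ones vector is $\mathbf 1$, and $\mathbf 1_S$ is the indicator of $S$.

## 3 Cost Complexity Lower Bound

We measure difficulty by the cost of confirming the best arm when the instance is known.

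**Definition 1** (Certificate cost). An allocation $N$ *certifies* $(\mu,b)$ if $\|\theta'-\theta\|_N\ge\sigma$ for every $\theta'=\mu'\mathbf 1^\top+b'$ such that $b'\in\mathcal B$ and $\mu'_i\ge\mu'_\star$ for some $i\ne\star$. Let $C(\mu,b)$ be the infimum of the costs of such allocations, and let

$$W(\mu)=\sup_{b\in\mathcal B}C(\mu,b).$$

Like (1), $W$ depends on the gaps and on the learner's knowledge, and not on the realized biases. The quantity $2C(\mu,b)$ is the cost-weighted characteristic time [4, 6]. The usual change of measure gives the following (proof in Appendix A).

**Theorem 1.** *Let $\delta\le0.15$. For every $\delta$-correct algorithm and every $\mu$, with Gaussian rewards,*

$$\sup_{b\in\mathcal B}\mathbb E_{\mu,b}[c(\tau)]\ge2W(\mu)\log\frac1{2.4\delta}.$$

This bound charges nothing for finding a certificate. The cheapest one may pull a hopeless arm at high fidelity only to learn about the biases, and which arm to pull may depend on both $\mu$ and $b$. The question is therefore whether the bound can be approached at a fixed $\delta$.

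## 4 Lottery Search and Verification

Our algorithm, *Lottery Search and Verification* (LSV), does not try to learn the cheapest certificate. It draws experiments from lotteries that make progress for every admissible bias and for all gaps compatible with the current budget. Throughout, we fix $\eta\in(0,1)$ and set

$$\beta=\eta/2,\qquad\varepsilon=\beta/64,\qquad s=\lceil1/\varepsilon\rceil.$$

### 4.1 On the Choice of the Experiments

A *plan* $\pi$ with *pivot* $a\in[K]$ consists of an allocation $N$ and, for each $i\ne a$, a matrix $w^i\in\mathbb R^{K\times M}$ with $w^i\mathbf 1=e_i-e_a$ and $\|w^i\|_{1/N}<\infty$. Its cost is that of $N$. Since $\langle w^i,\theta\rangle=\mu_i-\mu_a+\langle w^i,b\rangle$, the matrix $w^i$ gives a biased estimator of $\mu_i-\mu_a$. We define its *overshoot* at $b\in\mathcal B$ as

$$o_i(\pi,b)=\sigma\|w^i\|_{1/N}+\langle w^i,b\rangle-\min_{b'\in\mathcal B}\langle w^i,b'\rangle .$$

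The overshoot is nonnegative and affine in $b$. Plans are dual to certificates (proof in Appendix A).

**Lemma 1.** *If a plan with pivot $\star$ has $o_i(\pi,b)\le\Delta_i$ for all $i\ne\star$, its allocation certifies $(\mu,b)$. Conversely, if $C(\mu,b)<T$, some plan with pivot $\star$ and cost at most $T$ has $o_i(\pi,b)<\Delta_i$ for all $i\ne\star$.*

Allocations are fractional, and we allow two ways of rounding them. Let $R$ be the largest absolute entry of a matrix in $\mathcal B$, and fix either

$$(\rho,c_0)=\Big(1,\ K\sum_m\lambda_m\Big)\qquad\text{or}\qquad(\rho,c_0)=\Big(1+\frac{R^2}{\sigma^2},\ K\lambda_1\Big).\tag{2}$$

With the second choice, $c_0$ is the price of one cheap pull per arm. The next three lemmas are proved in Appendix B.

**Lemma 2** (Running a plan). *Given a plan $\pi$ with pivot $a$ and cost at most $T$, one can compute numbers $U_i$, at expected cost $O((\rho T+c_0)\log(1/\varepsilon))$, such that for each $i\ne a$*

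$$\mathbb P\big(\mu_i-\mu_a\le U_i\le\mu_i-\mu_a+o_i(\pi,b)\big)\ge1-\varepsilon .$$

Call a positive vector $d=(d_i)_{i\ne a}$ *$T$-affordable for $a$* if, for every $b\in\mathcal B$, some plan with pivot $a$ and cost at most $T$ has $o_i(\pi,b)<(1-\beta)d_i$ for all $i\neq a$.

The first lottery deals with the unknown gaps. For $s$ times the budget, it produces an affordable guess that rarely exceeds the true gaps.

**Lemma 3** (Gap lottery). *Fix $a$, $T>0$, and weights $p_i\ge0$ with $\sum_{i\ne a}p_i\le1$. There is a finitely supported distribution $\mathrm{Gap}(a,T,p)$ on vectors $d$ that are $sT$-affordable for $a$, such that*

$$\sum_{i\ne a}p_i\,\mathbb P(\Delta_i<d_i)\le\varepsilon$$

*for every $\mu$ with best arm $a$ and $W((1-\eta)\mu)<T$.*

This is an instance of the *stable lotteries* of Cheng, Jiang, Munagala and Wang [14]. The arms are voters, the affordable vectors are candidates, and each arm prefers a smaller value in its own coordinate. No convexity of the set of affordable vectors is needed.

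The second lottery deals with the unknown biases, and it uses the convexity of $\mathcal B$.

**Lemma 4** (Plan lottery). *Let $d$ be $sT$-affordable for $a$, and let $\omega_i>0$ for $i\ne a$. There is a finitely supported distribution $\mathrm{Plan}(a,T,d,\omega)$ on plans with pivot $a$ and cost at most $sT$ such that, for every $b\in\mathcal B$,*

$$\sum_{i\ne a}\omega_i\,\mathbb E[o_i(\pi,b)]\le(1-\beta)\sum_{i\ne a}\omega_id_i .$$

### 4.2 The Algorithm and Its Cost

LSV alternates a search for a candidate with a verification of that candidate. During the search, $d^i_a$ is a margin by which arm $i$ would probably beat arm $a$ if $i$ were optimal. An arm that is seen to miss its margin loses weight.

---

**Algorithm 1** Lottery Search and Verification (LSV).

**Require:** $\mathcal B$, costs $\lambda_m$, scale $\sigma$, confidence $\delta$, slack $\eta$.

For $\ell=1,2,\dots$, set $T=2^{\ell/20}c_0/\rho$ and $\delta_\ell=\delta/(2\ell^2)$, and do the following with fresh samples.

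1. *Search.* Set $q_i=1$ for all $i$. For $t=1,\dots,n_S:=\lceil20\beta^{-1}\log K\rceil$, let $p=q/\|q\|_1$ and $a_t\in\arg\max_kp_k$.
   - If $p_{a_t}>1/2$, multiply $q_{a_t}$ by $1-\beta/5$.
   - Otherwise, draw independently $a\sim p$ and $d^k\sim\mathrm{Gap}(k,T,p)$ for all $k$. Run a plan drawn from $\mathrm{Plan}(a,T,d^a,\omega)$, where $\omega_i=p_i/(d^a_i+d^i_a)$. Halve $q_i$ for every $i\ne a$ with $U_i<d^i_a$.
2. Let $\hat a=a_t$ for a uniformly random $t\in[n_S]$.
3. *Verification.* Reset $q$ to the all-ones vector indexed by $i\ne\hat a$. Repeat $n_V:=\lceil3\beta^{-1}\log(2K/\delta_\ell)\rceil$ times:
   - Let $p=q/\|q\|_1$ and draw $d\sim\mathrm{Gap}(\hat a,T,p)$. Run a plan drawn from $\mathrm{Plan}(\hat a,T,d,\omega)$, where $\omega_i=p_i/d_i$. Halve $q_i$ for every $i$ with $U_i<0$.
4. If $\|q\|_1\le\delta_\ell e^{-\varepsilon n_V}$, **return** $\hat a$.

---

The next result is proved in Appendix B.

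**Theorem 2.** *Let $\mathcal B$ be any compact convex knowledge set, $\eta\in(0,1)$, $\delta\le1/2$, and $(\rho,c_0)$ as in (2). Then LSV is $\delta$-correct. For every $\mu$ and every $b\in\mathcal B$, writing $\overline W=\rho\,W((1-\eta)\mu)+c_0$,*

$$\mathbb E_{\mu,b}[c(\tau)]\le O\left(\frac{\log(2/\eta)}{\eta^2}\ \overline W\left(\log\frac K\delta+\log\log\frac{3\overline W}{c_0}\right)\right),$$

*where the hidden constant is universal.*

The number of fidelities and the geometry of $\mathcal B$ enter only through $W$ and the rounding parameters. Once the gaps are slightly shrunk, the worst-case cost of searching for a certificate is thus confined to the logarithmic terms.

**Remark 1.** Suppose that $\mathcal B$ implies bias variation at most $\gamma_m$. Comparing $i$ with $\star$ through $n$ pulls of each at fidelity $m$ has overshoot at most $\sigma\sqrt{2/n}+2\gamma_m$. By Lemma 1,

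$$W(\mu)\le4\sum_{i\ne\star}\ \min_{m:\,\Delta_i>2\gamma_m}\frac{\lambda_m\sigma^2}{(\Delta_i-2\gamma_m)^2}.\tag{3}$$

Theorem 2 therefore contains (1), at gaps $(1-\eta)\Delta_i$ and up to rounding, with no condition on the costs.

### 4.3 What Cannot Be Improved

Theorem 2 takes the worst case over biases, requires convexity, and shrinks the gaps. Each restriction is necessary (proof in Appendix C).

**Theorem 3.** *Let $M=2$, $\lambda_2=1$ and $\delta\le0.1$, with Gaussian rewards and any $\sigma>0$. For suitable $\lambda_1\le1/K$, there are knowledge sets and finite families of instances with the following properties.*

1. *For every $K\ge 2$: $\mathcal B$ is convex, and each instance has $C(\mu/2,b)\le800\sigma^2$. Every $\delta$-correct algorithm has expected cost at least $K\sigma^2/1000$ on one of them.*
2. *For every $K\ge2$: $\mathcal B$ is finite (not convex), and each instance has $W(\mu/2)\le800\sigma^2$. The same lower bound holds.*
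3. *For every integer $n\ge32$ and $K=n^5+n^3+1$: $\mathcal B$ is convex with $R\le n$, and each instance has*
$$W((1-\eta)\mu)\le21n^2\sigma^2\qquad\text{for all }0\le\eta\le n^{-6}/8 .$$
*Every $\delta$-correct algorithm has expected cost at least $n^3\sigma^2/1000$ on one of them.*

The first two parts use a familiar needle-in-a-haystack example. In the third, every admissible bias has a cheap certificate, but its location is encoded in perturbations of the gaps that are too small to measure. With $\eta=0$, every algorithm loses a factor $\Omega(K^{1/5})$. Taking $\sigma=n$ and $\delta=0.1$ also shows that the factor $\eta^{-2}\log(2/\eta)$ in Theorem 2 cannot be replaced by $O(\eta^{-\alpha})$ for any $\alpha<1/6$.

## 5 Locating the Cost Barrier

We now compute $W$ for knowledge of the same type as $\xi_m$ and $\gamma_m$. Call $\mathcal B$ *label-free* if it is invariant under permutations of the arms. Call it *separable* if it is a product of sets $\mathcal B_m\subset\mathbb R^K$, one for each fidelity. In this section, $\mu_1>\mu_2\ge\dots\ge\mu_K$, and $b_k$ is the $k$-th row of $b$.

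**Definition 2** (Bias variation of order $j$). A *composite fidelity* is a vector $v\in\mathbb R^M$ with $\sum_mv_m=1$. Its cost is $\lambda(v)=(\sum_m|v_m|\sqrt{\lambda_m})^2$. For $1\le j\le K-1$, its *bias variation of order $j$* is

$$\Gamma_j(v)=\max_{b\in\mathcal B}\ \max_{|P|=j,\ k\notin P}\Big\langle v,\ \frac1j\sum_{l\in P}b_l-b_k\Big\rangle .$$

Thus $\Gamma_j$ measures how much $j$ arms can be overrated together, on average, relative to one other arm. It is nonincreasing in $j$, and $\Gamma_1(e_m)$ is the best bound $\gamma_m$ implied by $\mathcal B$. For $\kappa>0$, define

$$h_i(\kappa)=\inf_{v:\ \Delta_i>\kappa\Gamma_{i-1}(v)}\frac{\lambda(v)\sigma^2}{(\Delta_i-\kappa\Gamma_{i-1}(v))^2},\qquad H_\kappa(\mu)=\sum_{i=2}^Kh_i(\kappa),$$

where $v$ ranges over composite fidelities. This has the shape of (1), except that the $i$-th best arm faces only the variation of order $i-1$. The following results are proved in Appendix D.

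**Theorem 4.** *For every compact, convex, label-free $\mathcal B$ and every $\mu$,*

$$\frac{H_1(\mu)}{1+\log K}\ \le\ \max_{i\ge2}\,(i-1)h_i(1)\ \le\ W(\mu)\ \le\ 256\,H_4(\mu).$$

*If $\mathcal B$ is also separable, the infimum defining $h_i$ is attained at a single fidelity $v=e_m$, and $W(\mu)\ge H_{1/2}(\mu)/4$.*

In particular, LSV with $\eta=1/5$ satisfies Theorem 2 with $\overline W=O(\rho H_5(\mu)+c_0)$.

Call a separable set *sign-symmetric* if, for every $m$ and $x\in\mathcal B_m$, we have $c\mathbf 1-x\in\mathcal B_m$ for some real $c$.

**Corollary 1.** *Let $\mathcal B$ be compact, convex, label-free, separable and sign-symmetric, and let $\gamma_m=\Gamma_1(e_m)$. Then*

$$W(\mu)\ge\frac14\sum_{i=2}^K\ \min_{m:\,\Delta_i>\gamma_m/4}\frac{\lambda_m\sigma^2}{(\Delta_i-\gamma_m/4)^2}.$$

Comparing with (3), such knowledge can change only the overall constant and the constant in front of $\gamma_m$. This covers bounds on the mean squared bias, on any $\ell_p$ norm of the bias, and any intersection of such bounds. It also covers the underestimating simulators of [1], for which $\mathcal B_m=[-\xi_m,0]^K$. The conclusion fails without sign symmetry or without separability, as the next examples show.

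**Optimistic and Pessimistic Simulators.** Take $M=2$ and all gaps equal to $\Delta$. Suppose that the absolute biases of the cheap fidelity sum to at most $\Delta$, and that their common sign is known. For either sign, $\xi_1=\gamma_1=\Delta$.

- If the simulator only underestimates, $\Gamma_j(e_1)=\Delta$ for all $j$. Hence $W\ge(K-1)\lambda_2\sigma^2/\Delta^2$.
- If it only overestimates, $\Gamma_j(e_1)=\Delta/j$. Hence $W=O((\lambda_2+K\lambda_1)\sigma^2/\Delta^2)$.

The two values differ by a factor $\Omega(\min\{K,\lambda_2/\lambda_1\})$, which neither $\xi_1$ nor $\gamma_1$ detects.

**Related Simulators.** Take $M=3$ and suppose it is known that $b_{k,1}=2b_{k,2}$ for all $k$. The composite fidelity $v=(-1,2,0)$, which is Richardson extrapolation, has $\Gamma_j(v)=0$ and $\lambda(v)\le9\lambda_2$. Hence $W=O(\sum_i\lambda_2\sigma^2/\Delta_i^2)$, however large $\gamma_1$, $\gamma_2$ and $\lambda_3$ are.

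## 6 Related Works

**Multiple Fidelities.** Kandasamy et al. [2] introduced multi-fidelity bandits for regret minimization. The fixed-confidence problem, and the observation that finer knowledge lowers its cost, are due to [1]. For the $\xi_m$ model, Wang et al. [3] give procedures for selecting fidelities, using bounds on the two largest means. Poiani et al. [4] attain the characteristic time as $\delta\to0$; see also [18]. In that model and limit, their instance-wise guarantee is stronger than Theorem 2. Ours holds at finite confidence and for every compact convex knowledge set, where Theorem 3 rules out its instance-wise analogue.

**Structured Best-Arm Identification.** Characteristic times can be attained asymptotically under general structure [6, 7], including misspecified linear models [8]. That they can be misleading at moderate confidence is known [16]. For linear structure, Fiez et al. [9] match the oracle allocation up to logarithmic factors. This corresponds to biases in a subspace, where $C(\mu,b)$ does not depend on $b$. Chen et al. [10] characterize minimax complexity for convex model classes up to polynomial factors. Theorem 2 competes with a separate benchmark for every gap vector, and its only polynomial loss is in $1/\eta$.

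**Tools.** Lemma 1 is the duality between moduli of continuity and affine procedures over convex sets, due to Donoho [12]. Our overshoot corresponds to the excess length of one-sided intervals in Armstrong and Kolesár [13]. Lemma 3 adapts the stable lotteries of [14]. Combining exponential weights with a minimax choice of experiment is in the spirit of exploration by optimization [11], and separating search from verification follows Karnin [15]. The set system in Theorem 3 is a random disperser [17].

## 7 Conclusions and Discussion

For compact convex knowledge, the worst-case certificate cost describes what a learner can achieve, up to rounding, logarithmic terms and a small contraction of the gaps. The exploration cost anticipated in [1] is mild under this benchmark, but for general convex knowledge it can be polynomial without the contraction. For label-free knowledge, the bias variations $\Gamma_j$ tell when one can improve on $\gamma_m$.

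LSV is an information-theoretic construction, and we give no efficient way to compute its lotteries. The optimal exponent of $1/\eta$ lies between $1/6$ and $2$. We also do not know whether the slack can be removed for all label-free sets, since the set in the third part of Theorem 3 uses the labels.

## A Certificates

**Proof of Theorem 1.** Fix $b$. We may assume that the expected cost is finite. Let $N$ be the matrix of expected pull counts. By Lemma 1 of [5], every instance $\theta'$ with a different unique best arm satisfies

$$\frac{\|\theta'-\theta\|_N^2}{2\sigma^2}\ge\mathrm{kl}(1-\delta,\delta)\ge\log\frac1{2.4\delta}.$$

By continuity, this extends to all $\theta'$ in Definition 1. Hence $N/(2\log(1/(2.4\delta)))$ certifies $(\mu,b)$. Take the supremum over $b$. ∎

**Proof of Lemma 1.** For $i\neq\star$, let $A_i=\{\mu'\mathbf 1^\top+b':\mu'_i\ge\mu'_\star,\ b'\in\mathcal B\}$. This set is closed and convex.

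If $o_i(\pi,b)\le\Delta_i$, every $\theta'\in A_i$ satisfies

$$\langle w^i,\theta'-\theta\rangle\ge\Delta_i-\langle w^i,b-b'\rangle\ge\sigma\|w^i\|_{1/N}>0 .$$

Cauchy–Schwarz gives $\|\theta'-\theta\|_N\ge\sigma$.

Conversely, slightly enlarge a certificate of cost less than $T$. We obtain an allocation $N$ with positive entries and cost at most $T$, for which each $A_i$ is at distance greater than $\sigma$ from $\theta$. Projecting $\theta$ on $A_i$ gives a matrix $u$ with $\|u\|_{1/N}=1$ and $\langle u,\theta'-\theta\rangle>\sigma$ on $A_i$.

In particular, $\langle u\mathbf 1,\mu'\rangle$ is bounded below on the half-space $\mu'_i\ge\mu'_\star$. Hence $u\mathbf 1=c(e_i-e_\star)$ for some $c\ge0$. Taking $\mu'_i=\mu'_\star$ yields

$$c\Delta_i+\langle u,b'-b\rangle>\sigma\quad\text{for all }b'\in\mathcal B .$$

The choice $b'=b$ shows that $c>0$. Then $w^i=u/c$ has overshoot less than $\Delta_i$. ∎

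## B Analysis of LSV

### B.1 The Three Ingredients

**Proof of Lemma 2.** We first build an estimate $\hat\theta$ on the support of $N$ such that each $\langle w^i,\hat\theta\rangle$ is unbiased, with variance at most $\sigma^2\|w^i\|_{1/N}^2/16$.

For the first choice in (2), use empirical means of $\lceil16N_{k,m}\rceil$ pulls. The cost is at most $16T+c_0$.

For the second, pull each arm once at fidelity 1, obtaining $Y_k$. Put $n_{k,m}=64\rho N_{k,m}$. Take an independent $\mathrm{Poisson}(n_{k,m})$ number of samples $X$ from $(k,m)$, and set

$$\hat\theta_{k,m}=Y_k+\frac1{n_{k,m}}\sum_X(X-Y_k).$$

Given $Y$, these estimates are independent and unbiased, with variances $\mathbb E[(X-Y_k)^2\mid Y]/n_{k,m}$. Since $\mathbb E(X-Y_k)^2\le2\sigma^2+4R^2\le4\rho\sigma^2$, the variance bound holds. The expected cost is at most $64\rho T+c_0$.

By Chebyshev's inequality, the error of $\langle w^i,\hat\theta\rangle$ exceeds $\sigma\|w^i\|_{1/N}/2$ with probability at most $1/4$. Let $Z_i$ be the median of $r$ independent copies, where $r$ is the smallest odd integer above $8\log(1/\varepsilon)$. By Hoeffding's inequality, the same error bound fails for $Z_i$ with probability at most $e^{-r/8}\le\varepsilon$. The claim follows with

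$$U_i=Z_i-\min_{b'\in\mathcal B}\langle w^i,b'\rangle+\tfrac\sigma2\|w^i\|_{1/N}.\qquad∎$$

**Proof of Lemma 3.** Consider the vectors that are $T$-affordable for $a$ and whose entries are integer powers of $1-\beta$. Some exist: spreading the budget evenly over fidelity 1 gives a plan whose overshoots are bounded on $\mathcal B$.

Their entries are bounded away from zero. Indeed, row $i$ of $w^i$ sums to 1, so Cauchy–Schwarz gives $\|w^i\|_{1/N}\ge\sqrt{\lambda_1/T}$. By Dickson's lemma, a subset of $\mathbb N^{K-1}$ has finitely many minimal elements. So there is a finite set $F$ of these vectors such that each of them dominates, coordinatewise, a member of $F$.

Consider the following finite zero-sum game. One player chooses $x^1,\dots,x^s\in F$ and sets $d_i=\min_rx^r_i$. The other chooses $x\in F$ and receives $\sum_ip_i\mathbb 1\{x_i<d_i\}$.

Against any distribution of $x$, the first player can use $s$ independent draws from that distribution. By exchangeability, $x_i$ is strictly smaller than all the $x^r_i$ with probability at most $1/(s+1)\le\varepsilon$. By the minimax theorem, some distribution of $d$ has expected payoff at most $\varepsilon$ against every $x\in F$.

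Each such $d$ is $sT$-affordable. Given $b$, add the allocations of the plans for $x^1,\dots,x^s$. For arm $i$, use the estimator of a plan attaining $\min_rx^r_i$. Enlarging an allocation can only decrease an overshoot.

Finally, let $\mu$ be as in the statement, and round each $\Delta_i$ down to a power $y_i$ of $1-\beta$. Then

$$(1-\beta)y_i\ge(1-\beta)^2\Delta_i\ge(1-\eta)\Delta_i .$$

By Lemma 1, $y$ is $T$-affordable. Hence some $x\in F$ has $x_i\le\Delta_i$ for all $i$, and $\Delta_i<d_i$ implies $x_i<d_i$. ∎

**Proof of Lemma 4.** For each plan with pivot $a$ and cost at most $sT$, define the affine function

$$f_\pi(b)=\sum_i\omega_i\big(o_i(\pi,b)-(1-\beta)d_i\big).$$

The open sets $\{f_\pi<0\}$ cover $\mathcal B$, so finitely many of them do. Since $\mathcal B$ is compact and convex, the minimax theorem gives a mixture of these finitely many functions that is nonpositive on $\mathcal B$. ∎

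### B.2 Proof of Theorem 2

Call an epoch *funded* if $T>W((1-\eta)\mu)$. Expectations concerning a single step are conditional on the past.

**Step 1: a funded search selects $\star$ with probability at least $1/7$.** We track $\Phi=\log\|q\|_1-\log q_\star$, which is nonnegative and starts at $\log K$.

Consider a step with $\max_kp_k\le1/2$. Arm $\star$ is halved only if the pivot $a$ differs from $\star$ and either $\Delta_a<d^\star_a$ or the event of Lemma 2 fails for $\star$. By Lemma 3, this has probability at most $2\varepsilon$.

Next, we bound from below the $p$-mass of the halved arms. Condition on all the $d^k$. For the analysis, draw a plan $\pi^a$ for every possible pivot $a$, and write $o^a_i=o_i(\pi^a,b)$. For each unordered pair of distinct arms, let

$$X_{ai}=\frac{o^a_i+o^i_a}{d^a_i+d^i_a}\ge0 .$$

Multiply the inequality of Lemma 4 for pivot $a$ by $p_a$, and sum over $a$. This gives

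$$\sum_{\{a,i\}}p_ap_i\,\mathbb EX_{ai}\le(1-\beta)\sum_{\{a,i\}}p_ap_i .$$

By Markov's inequality and $\|p\|_2^2\le1/2$,

$$\sum_{\{a,i\}}p_ap_i\,\mathbb P(X_{ai}<1)\ge\beta\,\frac{1-\|p\|_2^2}2\ge\frac\beta4 .$$

If $X_{ai}<1$, at least one of

$$\mu_i-\mu_a+o^a_i<d^i_a,\qquad\mu_a-\mu_i+o^i_a<d^a_i$$

holds, because the means cancel when the two sides are added. Under the first inequality, pivot $a$ halves $q_i$ with probability at least $1-\varepsilon$. The second is symmetric. The expected mass of halved arms is therefore at least $(1-\varepsilon)\beta/4$.

Halving a mass $f$ changes $\log\|q\|_1$ by at most $-f/2$. So the expected change of $\Phi$ is at most

$$2\varepsilon\log2-(1-\varepsilon)\beta/8\le-\beta/10 .$$

If a suboptimal arm has mass above $1/2$, then $\Phi$ changes by at most $\log(1-\beta/10)\le-\beta/10$. If $p_\star>1/2$, it changes by at most $-\log(1-\beta/5)\le\beta/4$. Let $V$ count the steps of this last kind. Then

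$$0\le\log K-\frac\beta{10}(n_S-\mathbb EV)+\frac\beta4\,\mathbb EV .$$

Since $\log K\le\beta n_S/20$, we get $\mathbb EV\ge n_S/7$, which proves the claim.

**Step 2: in any epoch, a wrong candidate is accepted with probability at most $\delta_\ell$.** If $\hat a\ne\star$, each verification step halves $q_\star$ with probability at most $\varepsilon$. At the end, $\mathbb E[1/q_\star]\le(1+\varepsilon)^{n_V}\le e^{\varepsilon n_V}$. Acceptance requires $1/q_\star\ge e^{\varepsilon n_V}/\delta_\ell$, so Markov's inequality gives the claim.

**Step 3: in a funded epoch, the candidate $\star$ is accepted with probability at least $1/2$.** Lemma 4 gives $\sum_ip_i\mathbb E[o_i/d_i]\le1-\beta$. Hence $\sum_ip_i\mathbb P(o_i<d_i)\ge\beta$.

Arm $i$ is halved if $o_i<d_i\le\Delta_i$ and the event of Lemma 2 holds. By Lemmas 2 and 3, the expected halved mass is at least $\beta-2\varepsilon$. At the end, therefore, $\mathbb E\|q\|_1\le Ke^{-(\beta/2-\varepsilon)n_V}$. The probability of rejection is at most

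$$\frac K{\delta_\ell}e^{-(\beta/2-2\varepsilon)n_V}\le\frac K{\delta_\ell}e^{-\beta n_V/3}\le\frac12 .$$

**Step 4: conclusion.** Every funded epoch stops the algorithm with probability at least $1/14$. So LSV stops almost surely, and its error probability is at most $\sum_\ell\delta_\ell\le\delta$.

Epoch $\ell$ runs $O(\eta^{-1}\log(K\ell/\delta))$ plans of cost at most $sT$. By Lemma 2, its expected cost, given that it is reached, is

$$O\big(\eta^{-2}\log(2/\eta)\,c_02^{\ell/20}\log(K\ell/\delta)\big).$$

The first funded epoch $\ell^*$ satisfies $c_02^{\ell^*/20}\le2\overline W$. Epoch $\ell^*+r$ is reached with probability at most $(13/14)^r$, and $2^{1/20}\cdot13/14<0.97$. Summing over epochs gives

$$\mathbb E[c(\tau)]=O\big(\eta^{-2}\log(2/\eta)\,\overline W\log(K\ell^*/\delta)\big),\qquad\ell^*\le20\log_2(2\overline W/c_0).\qquad∎$$

## C Proof of Theorem 3

Since $M=2$, we identify $b$ with its first column and write $y=\mu+b$ for the cheap means.

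We use one information inequality. Let $Q$ and $P_1,\dots,P_L$ be Gaussian models with the same cheap means, and with true means $\mu$ and $\mu^1,\dots,\mu^L$. Suppose that $L^{-1}\sum_z(\mu^z_k-\mu_k)^2\le v$ for every arm $k$. Let $G_z$ be the event that the algorithm returns a specified arm after at most $t$ expensive pulls. Then

$$\frac1L\sum_z|P_z(G_z)-Q(G_z)|\le\sqrt{\frac{tv}{4\sigma^2}}.\tag{4}$$

To see this, halt the algorithm before it exceeds $t$ expensive pulls. Over any finite horizon, the chain rule bounds the average of $\mathrm{KL}(Q,P_z)$ by $tv/(2\sigma^2)$. Apply Pinsker's and Jensen's inequalities, and let the horizon grow.

We also note that an expected cost below $t/10$ implies, by Markov's inequality, a correct answer within $t$ expensive pulls with probability at least $0.8$.

### C.1 Parts 1 and 2

Let $\lambda_1=1/K$. For $z\in[K]$, let $P_z$ have $\mu=e_z$ and $b=-e_z$. In part 2, take $\mathcal B=\{-e_1,\dots,-e_K\}$. In part 1, take its convex hull.

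*Certificates.* Consider means $e_z/2$ and bias $-e_k$. Allocate $400\sigma^2$ cheap pulls to every arm and $400\sigma^2$ expensive pulls to arm $k$. The cost is $800\sigma^2$. If $\|\theta'-\theta\|_N<\sigma$, each sampled mean moves by less than $0.05$, so $b'_k<-0.9$.

In part 2, this forces $b'=b$, and $z$ remains the unique best arm. In part 1, we only need $k=z$. Then $b'_i>-0.1$ for $i\ne z$, so $\mu'_i<0.15<0.45<\mu'_z$.

*Lower bound.* Let $Q$ have all means zero, let $t=K\sigma^2/100$, and let $G_z$ specify arm $z$. The average of $Q(G_z)$ is at most $1/2$. By (4) with $v=1/K$, the average of $P_z(G_z)$ is at most $0.55$. So some $P_z$ has expected cost at least $t/10$. ∎

### C.2 Part 3

*Construction.* There are a *champion* $0$, $n^3$ *rivals* and $n^5$ *probes*. To each probe $z$ we attach a set $Z_z$ of at most $n^2$ rivals, in such a way that

$$\text{every set of $n^2$ rivals is disjoint from $Z_z$ for fewer than $n^2$ probes $z$.}\tag{5}$$

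To obtain these sets, form each $Z_z$ from $n^2$ independent uniform draws. The sets of $n^2$ given probes all miss $n^2$ given rivals with probability $(1-1/n)^{n^4}\le e^{-n^3}$. There are at most $n^{8n^2}$ such choices, and $8\log n<n$ for $n\ge32$. So (5) holds with positive probability.

For a probability vector $u$ on the probes, let $\phi_i(u)=\sum_{z:\,i\in Z_z}u_z$. We claim that

$$\|u\|_\infty\le n^{-2}\ \Longrightarrow\ \text{fewer than $n^2$ rivals have }\phi_i(u)<n^{-4}.\tag{6}$$

Indeed, for any set $A$ of $n^2$ rivals, (5) shows that the probes whose sets miss $A$ have mass at most $1-n^{-2}$. Hence $\sum_{i\in A}\phi_i(u)\ge n^{-2}$.

Put $\zeta=n^{-6}/2$ and $\lambda_1=\zeta^2/(16K)$. Let $\mathcal B$ consist of the vectors $b$ such that, for some probability vector $u$, all probes $z$ and all rivals $i$,

$$b_0=0,\qquad b_z=nu_z,\qquad2\zeta\big(2n^2\|u\|_\infty-1\big)\le b_i\le1-n^{-2}\phi_i(u).$$

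The interval for $b_i$ is always nonempty. Its lower end is convex in $u$ and its upper end is affine, so $\mathcal B$ is compact and convex. Also $R\le n$.

All models in the lower bound have cheap means $y_0=0$, $y_i=-\zeta$ on rivals, and $y_z=-2n$ on probes. Each is thus determined by its bias. For each probe $z$, the instance $P_z$ has $u=e_z$ and every rival's bias at its upper end. Its true means are $0$ for the champion, at most $-2n$ for the probes, and

$$\mu_i=-1-\zeta+n^{-2}\mathbb 1\{i\in Z_z\}\quad\text{for the rivals.}$$

*Certificates.* Fix these means, fix $\eta\le\zeta/4$, and take any $b\in\mathcal B$, with parameter $u$. In the instance $((1-\eta)\mu,b)$:

- the champion has cheap mean $0$;
- probes have cheap means at most $-1$;
- rivals have true means at most $-3/4$;
- rivals $i\notin Z_z$ have cheap means at most $-\zeta/2-n^{-2}\phi_i(u)$.

Allocate $16\sigma^2/\zeta^2$ cheap pulls to every arm, at total cost $\sigma^2$. Allocate $4\sigma^2$ expensive pulls to each rival in a set $E\supseteq Z_z$, chosen below. Consider any $\theta'$ with $b'\in\mathcal B$ and $\|\theta'-\theta\|_N<\sigma$.

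Cheap means move by less than $\zeta/4$, so $\mu'_0>-\zeta/4$. Probes have nonnegative biases, so their true means under $\theta'$ are below $-\zeta/4$. Rivals in $E$ have $\mu'_i<-1/4$. The remaining rivals satisfy

$$\mu'_i<-\zeta/4-n^{-2}\phi_i(u)-b'_i .$$

It therefore suffices to ensure that $b'_i\ge-n^{-2}\phi_i(u)$ for every rival $i\notin E$.

- Suppose that $u_k>n^{-2}$ for some probe $k$. Take $E=Z_z$ and add $16n^2\sigma^2$ expensive pulls of $k$. Both means of $k$ then move by less than $1/(4n)$, so $b'_k>1/(2n)$. The parameter of $b'$ satisfies $\|u'\|_\infty>1/(2n^2)$, which forces $b'_i\ge0$.
- Otherwise, take $E=Z_z\cup\{i:\phi_i(u)<n^{-4}\}$. By (6), $|E|\le2n^2$. For $i\notin E$, we have $b'_i\ge-2\zeta=-n^{-6}\ge-n^{-2}\phi_i(u)$.

In both cases the allocation is a certificate of cost at most $21n^2\sigma^2$.

*Lower bound.* Let $Q$ have $u$ uniform and every rival's bias at its upper end. For each rival $i$, obtain $Q_i$ from $Q$ by setting $b_i=-3\zeta/2$. This is admissible because $\|u\|_\infty=n^{-5}$. In $Q_i$, arm $i$ has true mean $\zeta/2$ and is the unique best arm.

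The true means of $Q_i$ and $Q$ differ only at $i$, by at most 2. Those of $P_z$ and $Q$ differ by at most $n$ at probe $z$, by $n^{-4}$ at other probes, and by at most $n^{-2}$ at rivals. Thus (4) applies to both families with $v=4n^{-3}$.

Let $t=n^3\sigma^2/100$, so that the right side of (4) is $0.1$. Let $G$ be the event of returning the champion within $t$ expensive pulls. If every $P_z$ had expected cost below $t/10$, then $P_z(G)\ge0.8$ for all $z$. This gives $Q(G)\ge0.7$, and then $Q_i(G)\ge0.6$ for some $i$, contradicting $\delta$-correctness. ∎

## D Proofs for Section 5

Since $\mathcal B$ is convex and label-free, replacing any group of rows by their average keeps a matrix in $\mathcal B$. Averaging all rows shows that $\Gamma_j\ge0$. Also, $h_i(\kappa)$ is finite (take $v=e_M$) and nonincreasing in $i$.

### D.1 Theorem 4: Lower Bound

Fix $j\le K-1$. Put $S=\{1,\dots,j+1\}$, $\Delta=\Delta_{j+1}$, and

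$$G=\Big\{\frac1j\sum_{l=2}^{j+1}b_l-b_1:\ b\in\mathcal B\Big\}\subset\mathbb R^M .$$

This set is compact and convex. Extending Definition 2 to all $v\in\mathbb R^M$, its support function is $\Gamma_j$. By the minimax theorem,

$$D:=\min_{g\in G}\max_m\frac{|\Delta-g_m|}{\sqrt{\lambda_m}}=\max_{v:\,\lambda(v)\le1}\Big(\Delta\sum_mv_m-\Gamma_j(v)\Big).$$

We have $D>0$ because $g_M=0$, so a maximizer has $\sum_mv_m>0$. Rescaling it to a composite fidelity gives $h_{j+1}(1)\le\sigma^2/D^2$.

Take $g$ attaining $D$. By averaging and permuting rows, we find $x\in\mathbb R^M$ and matrices $b^i\in\mathcal B$, for $i\in S$, with the following form: row $i$ is $x-g$, the other rows in $S$ are $x$, and the rows outside $S$ do not depend on $i$. Let $b$ be their average, and let $f_i=e_i-\mathbf 1_S/(j+1)$. Then $b^i-b=-f_ig^\top$.

For $i\in S\setminus\{1\}$, the pair $(\mu+\Delta f_i,b^i)$ has $\mu'_i-\mu'_1=\Delta-\Delta_i\ge0$. Its mean matrix differs from that of $(\mu,b)$ by $f_i(\Delta\mathbf 1-g)^\top$. So any certificate $N$ of $(\mu,b)$ satisfies

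$$\sigma^2\le D^2\sum_{k,m}\lambda_mN_{k,m}f_i(k)^2 .$$

Sum over these $j$ values of $i$, and use $\sum_{i\in S}f_i(k)^2\le1$. The cost of $N$ is at least $j\sigma^2/D^2\ge j\,h_{j+1}(1)$.

The first inequality of the theorem follows from $\sum_{j<K}1/j\le1+\log K$. ∎

### D.2 Theorem 4: Upper Bound

Fix $b\in\mathcal B$. For each $t\ge0$ with $j_t:=2^t\le K-1$, choose a composite fidelity $v_t$ attaining $h_{j_t+1}(4)$ within a factor 2. Put

$$g_t=\Gamma_{j_t}(v_t),\qquad r_t=\Delta_{j_t+1}-4g_t>0 .$$

Let $O_t$ consist of the $j_t-1$ arms with the largest $\langle v_t,b_k\rangle$, and let bars denote averages over all rows. Then

$$\langle v_t,b_i-\bar b\rangle\le g_t\quad(i\notin O_t),\qquad\langle v_t,\bar b'-b'_i\rangle\le g_t\quad(b'\in\mathcal B,\ i\in[K]).\tag{7}$$

For the first bound, $\langle v_t,b_i\rangle$ is at most the average of the $j_t$ largest values, and this average exceeds the smallest value by at most $g_t$. The second bound follows from $\Gamma_{K-1}\le\Gamma_{j_t}$. For $t=0$, the first bound holds for every arm and every matrix in $\mathcal B$.

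Assign each arm $i\ge2$ to the largest level $t$ such that $i>j_t$ and $i\notin O_t$. Level $0$ always qualifies. An arm assigned to a level $t$ other than the last lies in $\{2,\dots,2j_t\}\cup O_{t+1}$. At the last level, $K-1<2j_t$. Hence at most $4j_t-2$ arms are assigned to level $t$.

For an arm $i$ at level $t$, use pivot 1 and

$$w^i=(e_i-\mathbf 1/K)v_t^\top-(e_1-\mathbf 1/K)v_0^\top .$$

Then $w^i\mathbf 1=e_i-e_1$. By (7), $\langle w^i,b-b'\rangle\le2g_t+2g_0$ for all $b'\in\mathcal B$.

Each $w^i$ is a signed sum of four pieces of the form $xv^\top$, with $x$ a probability vector. For such a piece, the allocation

$$N_{k,m}=A\,x_k|v_m|/\sqrt{\lambda_m\lambda(v)}$$

has cost $A$ and gives $\|xv^\top\|^2_{1/N}=\lambda(v)/A$. Give each distinct piece of level $t$ the budget $A=16\lambda(v_t)\sigma^2/r_t^2\le32h_{j_t+1}(4)$, and add all these allocations. The triangle inequality yields

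$$o_i\le2g_t+2g_0+\frac{r_t+r_0}2=\frac{\Delta_{j_t+1}+\Delta_2}2\le\Delta_i .$$

By Lemma 1, the allocation is a certificate. Level $t$ has at most $4j_t$ distinct pieces, so the total cost is at most

$$128\sum_tj_th_{j_t+1}(4)\le256\sum_t\ \sum_{j_t/2<j\le j_t}h_{j+1}(4)\le256H_4(\mu).\qquad∎$$

### D.3 Theorem 4: Separable Sets

*Single fidelities suffice.* By symmetry, we may fix $P$ and $k$ in Definition 2 and then maximize each column separately. This gives $\Gamma_j(v)\ge\sum_mv_m^+\Gamma_j(e_m)$, where $v_m^+=\max\{v_m,0\}$. Since $\sum_mv_m^+\ge1$, whenever the left side below is positive we have

$$\frac{\Delta-\kappa\Gamma_j(v)}{\sqrt{\lambda(v)}}\le\frac{\sum_mv_m^+(\Delta-\kappa\Gamma_j(e_m))}{\sum_mv_m^+\sqrt{\lambda_m}}\le\max_m\frac{\Delta-\kappa\Gamma_j(e_m)}{\sqrt{\lambda_m}} .$$

*A hard bias for each fidelity.* Put $f_i=e_i-\mathbf 1/K$. Let $j(m)$ be the largest $j$ with $\Gamma_j(e_m)\ge\Delta_{j+1}$, or $0$ if there is none. We claim that some $b^{(m)}\in\mathcal B_m$ satisfies

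$$b^{(m)}-\Delta_if_i\in\mathcal B_m\quad\text{for }2\le i\le j(m)+1.\tag{8}$$

If $j(m)=0$, any element works. Otherwise, write $j=j(m)$, $g=\Gamma_j(e_m)>0$ and $S=\{2,\dots,j+1\}$. Let $x\in\mathcal B_m$ attain $g$, with $P$ indexing its $j$ largest entries and $k\notin P$ a smallest one. Let $\mathcal Q$ consist of the vectors of $\mathcal B_m$ having the same sum as $x$, together with all their translates along $\mathbf 1$. This set is convex, permutation-invariant and contains $0$.

Average $x$ over $P$ and translate. We obtain a vector of $\mathcal Q$ that equals $0$ on $P$, equals $-g$ at $k$, and is nonpositive elsewhere. Let $-r\le0$ be the sum of these remaining entries, and define

$$u=-\frac r{K-j}\mathbf 1_{S^c}.$$

Move $P$ onto $S$ and average the other entries. This gives $-\frac{r+g}{K-j}\mathbf 1_{S^c}\in\mathcal Q$, and shrinking toward $0$ gives $u\in\mathcal Q$. If we exchange the entry $-g$ with the entry at $i\in S$ before averaging, we get $u-ge_i\in\mathcal Q$. Since $\Delta_i\le g$, convexity gives $u-\Delta_ie_i\in\mathcal Q$. The translate of $u$ having the same sum as $x$ therefore satisfies (8).

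*Conclusion.* Let $b$ have columns $b^{(m)}$, and let $N$ certify $(\mu,b)$. For $i\ge2$, take $\mu'=\mu+\Delta_if_i$, so that $\mu'_i=\mu'_1$. Subtract $\Delta_if_i$ from each bias column with $j(m)\ge i-1$. This is admissible by (8), and it leaves the means at those fidelities unchanged.

At every other fidelity the means move by $\Delta_if_i$. Such a fidelity has $\Gamma_{i-1}(e_m)<\Delta_i$, so $h_i(1/2)\le4\lambda_m\sigma^2/\Delta_i^2$. Multiplying the certificate inequality $\sigma^2\le\|\theta'-\theta\|_N^2$ by $h_i(1/2)/\sigma^2$ gives

$$h_i(1/2)\le4\sum_{k,m}\lambda_mN_{k,m}f_i(k)^2 .$$

Summing over $i$ and using $\sum_if_i(k)^2\le1$ yields $H_{1/2}(\mu)\le4W(\mu)$. ∎

### D.4 Proof of Corollary 1

Take $x\in\mathcal B_m$ with $\max_kx_k-\min_kx_k=\gamma_m$. The mean of $x$ is at distance at least $\gamma_m/2$ from one of these two extremes. By sign symmetry, we may assume that it is the minimum. The average of the other $K-1$ entries then exceeds the minimum by at least $\gamma_m/2$. Hence $\Gamma_j(e_m)\ge\Gamma_{K-1}(e_m)\ge\gamma_m/2$ for all $j$. Substituting this in the separable part of Theorem 4 proves the corollary. ∎
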